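# Subpolynomial Minimax Error in Real Gaussian Quadratic Systems with Poisson Noise Takes $2n+(8+o(1))\,n/\log_2 n$ Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of $x\in\mathbb R^n$ from $m$ independent counts $y_i\sim\mathsf{Poisson}(\langle a_i,x\rangle^2)$, when one real Gaussian design must serve all signals and computation is unrestricted. Chen and Candès obtained matching bounds of constant order when $m/n$ is a large constant and the signal is not too weak. We determine, on the polynomial scale, how far $m$ can be lowered. If $m=2n+(c+o(1))n/\log_2 n$ with $c>0$ fixed, then with high probability the minimax error is $n^{\beta+o(1)}$, where
$$\beta=\max\{0,\ 1/c-1/8,\ 2/c-1/2\}.$$
There are thus two transitions, at $c=8$ and $c=8/3$. Between them, the risk is polynomially larger than every two-point lower bound and polynomially smaller than what stability against adversarial noise guarantees. The lower bound in this range hides the difference between two distant families of signals behind measurements that are almost dark.

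## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have independent rows $a_i\sim\mathcal N(0,I_n)$, and suppose that we observe $A$ together with
$$y_i\overset{\rm ind.}{\sim}\mathsf{Poisson}\big((a_i^\top x)^2\big),\qquad 1\le i\le m.$$
The global sign of $x$ is lost, so we measure error by $\operatorname{dist}(z,x)=\min\|z\pm x\|$. The best guarantee that holds for every signal is
$$\mathcal R(A)=\inf_{\hat x}\ \sup_{x\in\mathbb R^n}\ \mathbb E\big[\operatorname{dist}(\hat x,x)\mid A\big],$$
where the estimator may be randomized.

Chen and Candès [1] proved that if $m\ge c_0n$, then on a single event for $A$, Truncated Wirtinger Flow reaches error $O(1)$ with high probability for every $x$ with $\|x\|\ge\log^{1.5}m$. Their supplement gives a lower bound of order $\kappa^{-1/2}$ on the conditional minimax risk when $m=\kappa n$. The constant $c_0$ is unspecified. At the other end, $\mathcal R(A)=\infty$ for $m\le 2n-2$, since the measurements are then not injective [2]. How many equations are needed, and what goes wrong with fewer?

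### 1.1 Bounds based on stability

The upper bound in [1] treats Poisson noise as an arbitrary perturbation of known size. For perturbations of the amplitudes, that approach is governed by
$$\omega(A)=\inf_{z\ne\pm x}\frac{\big\||Az|-|Ax|\big\|}{\operatorname{dist}(z,x)}.$$
Since $\sqrt y$ is typically within $O(\sqrt m)$ of $|Ax|$, least squares has error $O(\sqrt m/\omega)$. In the other direction, the laws $P_x,P_z$ of the data satisfy
$$\sum_y\sqrt{P_x(y)P_z(y)}=\exp\Big(-\tfrac12\big\||Ax|-|Az|\big\|^2\Big),\tag{1}$$
so the best two-point lower bound has order $1/\omega$. These bounds differ by a factor of $\sqrt m$.

### 1.2 This paper: hiding signs in dark measurements

Two signals $p+q$ and $p-q$ have intensities that differ by $4(a_i^\top p)(a_i^\top q)$. By choosing $p$ and $q$ in suitable kernels, one can make this difference vanish on almost $2n$ rows. A two-point argument needs $|a_i^\top q|$ to be at most about $n^{-1/2}$ on the remaining rows.

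We show that about $n^{-1/4}$ suffices if those rows are almost dark. We perturb $p$ at random, which leaves the signs of $a_i^\top p$ uncertain. We then let $q$ depend nonlinearly on the perturbation, so that the intensity differences have almost zero posterior mean. A matching estimator shows that no other construction gives a larger exponent.

### 1.3 Main results

**Theorem 1 (Minimax risk).** *Fix $c>0$ and let $m=2n+(c+o(1))n/\log_2n$. In the real Gaussian model with Poisson noise,*
$$\frac{\log\mathcal R(A)}{\log n}\longrightarrow\beta:=\begin{cases}2/c-1/2,&0<c\le 8/3,\\ 1/c-1/8,&8/3\le c\le 8,\\ 0,&c\ge 8,\end{cases}$$
*in probability.*

Adding rows cannot increase the risk. Hence $\mathcal R(A)\le n^{o(1)}$ with high probability whenever $m\ge 2n+8n/\log_2n$. If $8$ is replaced by a smaller constant, the risk grows as a power of $n$.

For comparison, the same tools give the stability constant.

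**Theorem 2 (Stability).** *Under the same assumptions, $\omega(A)=n^{1/2-2/c+o(1)}$ in probability.*

The two-point method therefore gives the exponent $2/c-1/2$ and would place the threshold at $c=4$. The stability bound gives the exponent $2/c$, which is never sharp in this window. At $c=4$, for example, these two bounds are $n^{o(1)}$ and $n^{1/2+o(1)}$, while the true risk is $n^{1/8+o(1)}$.

The closest statistical results, including [1, 6] and the work [7] on additive noise, assume a sufficiently large ratio $m/n$ for their upper bounds. The constant $\omega$ was characterized in [3, 4], and [3] shows that it has order $\sqrt n$ for Gaussian designs with fixed $m/n>2$. Häggblom [5] proved that $\omega=4^{-n+o(n)}$ at $m=2n-1$, and Theorem 2 is an analogue in our window. We know of no earlier determination of the Poisson risk near the injectivity threshold.

Several of our ingredients are classical. These include moment-matching priors [8, 9], the $n^{1/4}$ radius of quadratic tests [10], correction of sparse errors [11], and transfer from a planted model [12]. Setting aside small measurements is borrowed from [1], although here they must be brought back for a final test.

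**Notation.** Put $k=m-2n$, $\alpha=2/c$ and $L=\lceil\log n\rceil$. Then
$$4^n=n^{\alpha k}e^{o(n)},\qquad \beta=\max\{0,\ \alpha/2-1/8,\ \alpha-1/2\}.$$
We fix an arbitrarily small $\gamma\in(0,1/2)$, and constants may depend on $c$ and $\gamma$. We write $f\lesssim g$ for $f\le Cg$, and $f\lessapprox g$ for $f\le L^Cg$. An event is *overwhelmingly likely* if its complement has probability $O(n^{-C})$ for every $C$. The matrix $A_I$ consists of the rows in $I$, and $\odot$ is the entrywise product.

## 2 Algorithm: truncated list decoding

This section proves that $\mathcal R(A)\lesssim K_0:=n^{\beta+\gamma}$ with high probability. The geometric statements are proved in Appendix A.

### 2.1 Preliminary facts about the design

**Lemma 1.** *With high probability, the following hold.*

1. *$\|A\|\le3\sqrt n$.*
2. *If $I\neq\emptyset$ and $\big||I|-n\big|=l\ge1$, all $\min(|I|,n)$ singular values of $A_I$ are at least $e^{-Cn/l}\sqrt n$.*
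3. *For any four planes $E_1,\dots,E_4$ through the origin in a common three-dimensional subspace, $\sum_{i\le1.9n}\min_l\|P_{E_l}a_i\|^2\gtrsim n$.*

**Lemma 2.** *On this event, for any $\theta\in\mathbb R^m$ and $\rho>0$, the set $\{z:\||Az|-\theta\|\le\rho\sqrt n\}$ contains no three points at mutual $\operatorname{dist}$ at least $C\rho$.*

### 2.2 The procedure

Write $\theta=|Ax|$. Assign each detected photon uniformly to one of $M=4L^2+2$ batches. This gives independent vectors $\tilde y$ with $\tilde y_i\sim\mathsf{Poisson}(\theta_i^2/M)$. From any batch, form
$$Y_i=\sqrt M\,\Gamma(\tilde y_i+1)/\Gamma(\tilde y_i+\tfrac12).$$
Then
$$\|Y_i-\theta_i\|_{\psi_2}\lesssim L,\qquad |\mathbb EY_i-\theta_i|\le\sqrt M e^{-\theta_i^2/M}.\tag{2}$$
Indeed, for $y\sim\mathsf{Poisson}(\lambda)$, the ratio of Gamma functions is within $1$ of $\sqrt y$, and Chernoff's bound gives $\mathbb P(|\sqrt y-\sqrt\lambda|\ge t)\le2e^{-t^2}$. Summing the series shows that the ratio has mean $\sqrt\lambda\operatorname{erf}(\sqrt\lambda)+e^{-\lambda}/\sqrt\pi$.

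---

**Algorithm 1.** Truncated list decoding.

1. **List.** Using $Y$ from the first batch, let
$$F=\Big\{z:\ \||Az|-Y\|\le\min_{z'}\||Az'|-Y\|+L^2\sqrt m\Big\}.$$
If $F$ has $\operatorname{dist}$-diameter at most $K_0$, return any of its points. Otherwise choose $z^1,z^2\in F$ with $\operatorname{dist}(z^1,z^2)>K_0$.
2. **Truncate.** Let $T=\{i:Y_i\ge L^3\}$ and $J=T^c$. Let $\Pi$ project onto $\operatorname{range}(A_T)^\perp$.
3. **Recover signs.** Using $Y'$ from the second batch, choose $s^l\in\{\pm1\}^T$, for $l=1,2$, to minimize $\|\Pi(s\odot Y'_T)\|$ subject to $\|s\odot Y'_T-A_Tz^l\|\le C_1L^2\sqrt n$.
4. **Select.** Run the test of Section 2.4 on $L^2$ disjoint groups of four batches. Return $z^2$ if most tests reject, and $z^1$ otherwise.

If a step is undefined, return any point of $F$.

---

We may discard events of superpolynomially small probability. To see this, note that for any $z$, the signs of $Az$ and $Ax$ agree on at least $n+k/2$ rows or disagree on that many. Lemma 1 therefore gives $\omega\ge n^{-C}$. The output always lies in $F$, so its error is at most $n^{C'}(1+\|Y-\theta\|)$, and Cauchy–Schwarz applies.

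By (2), we may thus assume $\|Y-\theta\|_\infty,\|Y'-\theta\|_\infty\le L^2$. Then $x\in F$, and we are done if the algorithm stops at step 1. Otherwise, by Lemma 2 and after possibly negating $x$, some index $l_*$ satisfies $\|x-z^{l_*}\|\lesssim L^2$. It remains to identify $l_*$.

### 2.3 Sign recovery

Let $I$ be the set on which $Az^1$ and $Az^2$ have equal signs. Then
$$\|A_{I\cup J}(z^1-z^2)\|+\|A_{I^c\cup J}(z^1+z^2)\|\lesssim L^3\sqrt n.$$
Both vectors $z^1\pm z^2$ have norm at least $n^\gamma$. By Lemma 1, both row sets have size at most $n+O(n/L)$. In particular, $|J|=O(n/L)$.

For large $C_1$, the vector $\operatorname{sign}(A_Tz^l)$ is feasible in step 3, and $s^*=\operatorname{sign}(A_Tx)$ is feasible for $l=l_*$. Since $Y'_i\ge L^3/2$ on $T$, two vectors feasible for the same $l$ differ in $O(n/L^2)$ places. Consequently the sets
$$S=\{i\in T:s^1_i=s^2_i\},\qquad S'=T\setminus S$$
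both have size $n+O(n/L)$.

We claim that $s^{l_*}=s^*$. If $v$ is supported on a set $W$ of size $o(n)$, Lemma 1 gives
$$\|v-A_Th\|\ge\|A_{T\setminus W}h\|\gtrsim\|A_Th\|\quad\text{for all }h.$$
Hence $\|\Pi v\|\gtrsim\|v\|$.

Put $e=s^*\odot(Y'-\theta)_T$. By (2) and independence of the batches, $\|\Pi e\|_\infty\le L^2$ with overwhelming probability. Any other feasible $s$ has $s\odot Y'_T=A_Tx+e-2v$, where $v$ is sparse and its nonzero entries have magnitude at least $L^3/2$. Its squared objective exceeds that of $s^*$ by at least
$$4\|\Pi v\|^2-4L^2\|v\|_1>0,$$
which proves the claim.

### 2.4 Choosing between the candidates

Condition on the first two batches, and define the unobserved vectors
$$x^l=A_T^+(s^l\odot\theta_T),\qquad p=\tfrac12(x^1+x^2),\qquad q=\tfrac12(x^1-x^2).$$
We have $x^{l_*}=x$, and feasibility in step 3 gives $\|x^l-z^l\|\lesssim L^2$. Thus
$$\|p\|,\|q\|\ge K_0/4,\qquad\|A_Jp\|,\|A_Jq\|\le L^4\sqrt n.\tag{3}$$

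Define the residual of the first candidate by
$$r_T=s^1\odot\theta_T-A_Tx^1,\qquad r_i=\theta_i^2-(a_i^\top x^1)^2\quad(i\in J).$$
If $l_*=1$, then $r=0$. If $l_*=2$, its blocks on $S,S',J$ are
$$r=-\big(2A_Sq,\ 2A_{S'}p,\ 4A_Jp\odot A_Jq\big).$$
The next proposition says that this vector is either long or visible in a few known directions.

**Proposition 1.** *Fix $C_2$. With high probability, for every partition $(S,S',J)$ with $\big||S|-n\big|,\big||S'|-n\big|\le C_2n/L$, there are subspaces $E\subset\mathbb R^S$ and $E'\subset\mathbb R^{S'}$ of dimension at most $L$ such that every pair obeying (3) satisfies*
$$\|A_Sq\|+\|A_{S'}p\|+\|A_Jp\odot A_Jq\|\ge n^{1/4+\gamma/5}\tag{4}$$
*or*
$$\|P_EA_Sq\|+\|P_{E'}A_{S'}p\|\ge n^{\gamma/5}.\tag{5}$$

From two fresh batches, form independent copies $\hat x,\hat x'$ of $A_T^+(s^1\odot Y_T)$. With $Y$ and $\tilde y$ now taken from the first of these batches, set
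$$\hat r_T=\Pi(s^1\odot Y_T),\qquad\hat r_i=M\tilde y_i-(a_i^\top\hat x)(a_i^\top\hat x')\quad(i\in J).$$
By (2), $\mathbb E\hat r-r$ is superpolynomially small.

The covariance $\Sigma_0$ of $A_J\hat x$ has norm $O(L^2)$. If $D_u$ is the diagonal matrix of its mean, the product term in $\hat r_J$ has covariance $\Sigma_0\odot\Sigma_0+2D_u\Sigma_0D_u$. Also, $(a_i^\top x^1)^2\le4L^6+|r_i|$ on $J$. Therefore
$$\operatorname{Cov}(\hat r)\preceq L^C\operatorname{diag}\big(1+|r_i|\mathbf 1_{i\in J}\big).$$
For an independent copy $\hat r'$, the statistic $\langle\hat r,\hat r'\rangle$ has mean $\|\mathbb E\hat r\|^2$ and variance $\lessapprox n+\|r\|^3$.

The test rejects if
$$\langle\hat r,\hat r'\rangle\ge n^{1/2+\gamma/5}\quad\text{or}\quad\|P_{E\oplus E'}\hat r_T\|\ge\tfrac12n^{\gamma/5}.$$
The noise in the projection has mean square $\lessapprox1$. By Chebyshev's inequality, the rejection probability is $o(1)$ if $l_*=1$. If $l_*=2$, it is $1-o(1)$ under either (4) or (5). The majority vote is therefore correct with overwhelming probability, uniformly in $x$. This proves the upper bound in Theorem 1.

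## 3 Minimax lower bound

First, $\mathcal R(A)\gtrsim1$ whenever $\|A\|\le3\sqrt n$. By (1), adjacent vertices of the cube $\mathbf 1+\{\pm1\}^n/(10\sqrt n)$ have affinity bounded below, so this follows from Assouad's lemma [14]. We now prove the other two exponents.

### 3.1 Planting a pair of kernel vectors

Put
$$R=\lceil2/\gamma\rceil,\quad d=\lfloor n/L^2\rfloor,\quad m_0=2\big(n-(R+1)d-2\big).$$
From now on, $J=\{m_0+1,\dots,m\}$ and $j=|J|=(1+o(1))k$.

For each $Z\subset[m_0]$ of size $m_0/2$, let $Z'=[m_0]\setminus Z$. Choose independent uniform unit vectors $q_Z\in\ker A_Z$ and $p_Z\in\ker A_{Z'}$. Let $\mathcal F$ be generated by these vectors and the first $m_0$ rows, and define
$$\mathcal E_Z=\{\|A_Jp_Z\|_\infty\le s_1,\ \|A_Jq_Z\|_\infty\le s_2\}.$$

**Lemma 3.** *Suppose $s_1,s_2\in(0,1]$ and $s_1s_2\ge n^{-\alpha+\gamma}$. Let $\mathcal B$ be an event determined by $A$. If $\mathbb P(\mathcal B\mid\mathcal F,\mathcal E_Z)=o(1)$ uniformly in $Z$ and on $\{\|A_{[m_0]}\|\le3\sqrt n\}$, then $\mathbb P(\mathcal B)=o(1)$.*

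Take $s_1=1$ and $s_2=n^{-\alpha+\gamma}$, with $\gamma<\alpha$. On $\mathcal E_Z$, the signals $p_Z\pm q_Z$ are at distance $2$, and their amplitude vectors differ by at most $2s_2\sqrt j$. Thus, with high probability,
$$\omega(A)\le n^{1/2-\alpha+\gamma},\qquad\mathcal R(A)\gtrsim n^{\alpha-1/2-\gamma},\tag{6}$$
where the second bound follows by rescaling and (1).

### 3.2 Construction of the priors

Suppose $\alpha>1/4$, and take $\gamma$ small enough that $K=n^{\alpha/2-1/8-3\gamma}\to\infty$. Set
$$\sigma=n^{-\gamma},\quad\eta=n^{-1/4-\gamma},\quad s_1=\sigma^2/K,\quad s_2=\sigma\eta/K.$$
Then $s_1s_2=n^{-\alpha+2\gamma}$. By Lemma 3, it suffices to show that $\mathcal R(A)\gtrsim K$ with high probability conditionally on $\mathcal F$ and $\mathcal E_Z$.

Write $p_0=Kp_Z$ and $q_0=Kq_Z$. Condition also on
$$t^0=A_Jp_0/\sigma,\qquad b^0=A_Jq_0/\sigma,$$
which satisfy $\|t^0\|_\infty\le\sigma$ and $\|b^0\|_\infty\le\eta$.

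The kernels have dimension $(R+1)d+2$. We can therefore choose $\mathcal F$-measurable $n\times d$ matrices $P,Q_1,\dots,Q_R$ whose columns are jointly orthonormal and orthogonal to $p_0,q_0$, and which satisfy $A_{Z'}P=0$ and $A_ZQ_l=0$. Under our conditioning,
$$U=A_JP/\sqrt d,\qquad V_l=A_JQ_l/\sqrt d$$
have independent $\mathcal N(0,1/d)$ entries. Let $N_l$ be the inverse of the diagonal part of $V_lV_l^\top$. Then $B_l=V_lV_l^\top N_l-I$ has zero diagonal.

Fix a smooth compactly supported function $\phi$ such that, for $\xi\sim\mathcal N(0,1)$,
$$\mathbb E\phi(\xi)=1,\qquad\mathbb E[\xi^a\phi(\xi)]=0\quad(1\le a\le4R).\tag{7}$$
It exists because these finitely many linear functionals are independent. Put $\chi=\phi-1$.

Draw $g\sim\mathcal N(0,I_d)$ and define
$$t=t^0+Ug,\qquad b^l=B_l\big(\chi(t)\odot b^{l-1}\big)\quad(1\le l\le R),$$
$$h=\frac1{\sqrt d}\sum_{l=1}^RQ_lV_l^\top N_l\big(\chi(t)\odot b^{l-1}\big).$$
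The two priors are the laws of $x_\pm=p\pm q$, where
$$p=p_0+\sigma Pg/\sqrt d,\qquad q=q_0+\sigma h.$$
The signals $x_\pm$ have identical intensities on $Z\cup Z'$. On $J$ their intensities are $\sigma^2(t_i\pm w_i)^2$, where
$$w=b^0+\sum_{l=1}^R(I+B_l)\big(\chi(t)\odot b^{l-1}\big)=\phi(t)\odot\sum_{l<R}b^l+b^R.\tag{8}$$
The moment conditions (7) will hide the first term of (8). The last term contains $R$ nearly centered factors, each of which is hard to predict.

With overwhelming probability, $\|U\|,\|V_l\|,\|N_l\|,\|B_l\|\lesssim L$, and we restrict to this event. Sign changes of the rows of $V_l$ preserve its law. Hoeffding's inequality and induction then give $\|b^l\|_\infty\le L^{3l}\eta$ with overwhelming probability over $(U,V,g)$.

We may consequently clip the entries of $b^l$ at $\pm L^{3l}\eta$ within the recursion. We also clip $t_i$, and the variables $a_i^\top Pg/\sqrt d$ for $i\in Z$, at $\pm L^3$. We use the clipped quantities in $h$, in the last expression of (8), and in the intensities. With high probability over $A$, this changes the laws of the data by $o(1)$ in total variation. After clipping, induction gives
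$$\|w\|_\infty\lessapprox\eta,\qquad\|h\|\lessapprox\eta,\qquad\operatorname{Lip}(g\mapsto w)\lessapprox\eta.\tag{9}$$

### 3.3 The mixtures are indistinguishable

On each row $i\in J$, generate both counts $y_i^\pm\sim\mathsf{Poisson}(\sigma^2(t_i\pm w_i)^2)$, independently given $g$. Put $\nu_i=y_i^++y_i^-$ and
$$\mathcal D=\mathbb E\,\mathsf{KL}\Big(\operatorname{law}(y_J^+\mid y_Z,y_{Z'},\nu)\ \Big\|\ \bigotimes_{i\in J}\mathsf{Bin}(\nu_i,\tfrac12)\Big).$$
If $\mathcal D=o(1)$, Pinsker's inequality puts the joint law within $o(1)$ of a law invariant under exchanging $y^+$ and $y^-$. The two mixtures are then $o(1)$ apart.

To bound $\mathcal D$, we represent most rows as erasures. The family $P_u=\mathsf{Poisson}(u^2)$ has Fisher information $4$, so $\sum_y|\partial_uP_u(y)|\le2$. For an interval $I$, it follows that
$$\sum_y\inf_{u\in I}P_u(y)\ge1-2|I|.$$
On each row of $Z\cup J$, the amplitude or pair of amplitudes lies in a known box of side $\lessapprox\sigma$. Put $\varepsilon=\sqrt\sigma$. Taking $P_*$ to be the normalized infimum over the box, we can write the law of that row's outcome as
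$$P_u=(1-\varepsilon)P_*+\varepsilon\tilde P_u,\qquad\tilde P_u\ge P_u/2.\tag{10}$$

We may therefore generate the data by choosing an *active set* $\mathcal C\subset Z\cup J$, including each row with probability $\varepsilon$ independently of everything else. Active rows use $\tilde P_u$, and the others use $P_*$. Let $\mathcal H$ reveal $\mathcal C$ and the unclipped values $a_i^\top Pg$ for $i\in\mathcal C$. Given $\mathcal H$, the vector $g$ is standard Gaussian on an affine subspace.

Define $\psi_\nu(t)=t^{2\nu-1}e^{-2\sigma^2t^2}$. The outer expectations in the next two lemmas include $U$ and the $V_l$.

**Lemma 4.**
$$\mathbb E\mathcal D\lessapprox n\eta^4+\sum_{\nu=1}^R\mathbb E\sum_{i\in J\setminus\mathcal C}\big(\mathbb E[\psi_\nu(t_i)w_i\mid\mathcal H]\big)^2.$$

**Lemma 5.** *For each $i\in J$ and $1\le\nu\le R$,*
$$\mathbb E\Big[\mathbf 1_{i\notin\mathcal C}\big(\mathbb E[\psi_\nu(t_i)w_i\mid\mathcal H]\big)^2\Big]\lessapprox\eta^2/n.$$

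Together they give $\mathbb E\mathcal D\lessapprox n^{-4\gamma}+\eta^2$, which tends to zero. So the mixtures are indistinguishable with high probability over $A$.

Except on prior mass $o(1)$, we have $\|p-p_0\|,\|q-q_0\|\le1$, and the two families are then at distance at least $2K-4$. Le Cam's testing argument [14] gives $\mathcal R(A)\gtrsim K$. Combining this with (6) and Section 2, and letting $\gamma\downarrow0$, proves Theorem 1. ∎

## 4 Discussion

The two positive exponents have a common explanation. There are about $4^n=n^{\alpha k}$ ways to divide the rows between two kernels, and this supply must pay for $k$ excess equations. At separation $K$, hiding an equation by a two-point argument has probability about $n^{-1/2}/K$. Hiding it in the dark has probability about $n^{-1/4}/K^2$. The second mechanism is cheaper exactly when $K<n^{1/4}$.

Our estimator is not claimed to be efficient, and we have not treated complex designs. For $c>8$ we prove a risk of $n^{o(1)}$. Whether the risk is bounded there remains open.

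## A Proofs for Section 2

We repeatedly use that a standard Gaussian vector in $\mathbb R^N$ has norm at most $s\sqrt N$ with probability at most $(Cs)^N$.

### A.1 Proof of Lemma 1

Part 1 is standard.

For part 2, take a $t$-net of the sphere in dimension $\min(|I|,n)$. On the event in part 1, a singular value below $t\sqrt n$ gives a net point whose image has norm at most $4t\sqrt n$. This has probability at most $C^nt^l$. Take $t=e^{-C'n/l}$ and sum over $I$.

For part 3, the configurations have a $t$-net of size $(C/t)^{3n+12}$, in the Frobenius distance between projectors. If the sum is below $t^2n$, it is below $Ct^2n$ at a net point. For a fixed configuration and a fixed assignment of rows to planes, this has probability at most $(Ct)^{3.8n-2}$. The union bound is $C^nt^{0.8n-14}$, which tends to zero for a small constant $t$. ∎

### A.2 Proof of Lemma 2

Suppose $z_1,z_2,z_3$ lie in the set and have mutual distance at least $M_0\rho$. Consider any of the four triangles with vertices $z_1,\pm z_2,\pm z_3$. Name its vertices $u,v,w$ so that $uv$ is the longest side and the altitude from $w$ has foot $(1-a)u+av$, with $0\le a\le1/2$. Let $H$ be the length of that altitude.

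For real $s,t$, checking signs gives
$$a|s-t|\le a\big||s|-|t|\big|+(1-a)|s|+a|t|-|(1-a)s+at|.$$
Apply this to the entries of $Au$ and $Av$. The amplitudes at the foot are within $(\rho+3H)\sqrt n$ of $\theta$, so $a\|A(u-v)\|\lesssim(\rho+H)\sqrt n$. By part 2 of Lemma 1,
$$M_0\rho\le\|w-u\|\le H+a\|u-v\|\lesssim\rho+H.$$
For large $M_0$, every triangle therefore has width $\gtrsim M_0\rho$ in every direction of its plane.

For row $i$, choose the triangle on whose vertices $a_i^\top z$ has a common sign. The projection of $a_i$ onto its plane has norm
$$\lesssim(M_0\rho)^{-1}\sum_l\big||a_i^\top z_l|-\theta_i\big|.$$
The sum of the squares of these norms is $O(n/M_0^2)$. This contradicts part 3 of Lemma 1 for large $M_0$. ∎

### A.3 Proof of Proposition 1

There are at most $4^ne^{o(n)}$ admissible partitions. Put
$$D=\lceil n/L^{1/2}\rceil,\qquad\Delta=\lceil n/L^{5/4}\rceil,\qquad t=e^{-L^{0.9}}.$$
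For each partition, fix $Z\subset S$ and $Z'\subset S'$ of size $n-D$. Let $S_1=S\setminus Z$, deleting $2\Delta$ further rows if necessary so that $\big||S_1|-D\big|\ge\Delta$. Define $S_1'$ likewise. These choices do not depend on $A$.

*The subspaces.* Let $B$ be the restriction of $A_{S_1}$ to $\ker A_Z$. Given $A_Z$, it is a Gaussian matrix whose dimensions $a<a'$ are $(1+o(1))D$ and differ by at least $\Delta$.

Take a $t$-net of orthonormal $L$-frames in $\mathbb R^a$. On $\|A\|\le3\sqrt n$, the probability that $L$ of the $a$ singular values of $B$ lie below $t\sqrt n$ is at most
$$(C/t)^{aL}\big(Ct\sqrt{n/D}\big)^{a'L}\le\big(t^\Delta e^{O(D\log L)}\big)^L\le e^{-n\sqrt L}.$$
So with high probability this happens for no partition.

Let $E_0$ be the span of the left singular vectors for these small singular values. Define
$$\mathcal Lv=v_{S_1}-A_{S_1}A_Z^+v_Z,\qquad E=\mathcal L^\top E_0.$$
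By Lemma 1, $\|A_Z^+\|\le n^{-1/2+o(1)}$ and $\|\mathcal L\|\le n^{o(1)}$. Define $E'$ in the same way.

*Consequences of failure.* Suppose (3) holds while (4) and (5) fail. Let $q_1$ be the projection of $q$ onto $\ker A_Z$, so that $Bq_1=\mathcal LA_Sq$. Remove from $q_1$ its components along singular vectors with singular value at least $t\sqrt n$. The resulting $q_2\in\ker A_Z$ satisfies
$$\|q-q_2\|\le n^{-1/4+\gamma/5+o(1)},\qquad\|A_{S_1}q_2\|=\|P_{E_0}\mathcal LA_Sq\|\le n^{\gamma/5+o(1)}.$$
Construct $p_2$ similarly. By Cauchy–Schwarz,
$$\|A_Jp_2\odot A_Jq_2\|_1\le n^{3/4+\gamma/5+o(1)}.$$
Put $\kappa=n^{-\beta-\gamma/2}$. After normalizing, we obtain unit vectors $q\in\ker A_Z$ and $p\in\ker A_{Z'}$ with
$$\|A_{S_1}q\|,\|A_{S_1'}p\|\le\kappa,\quad\|A_Jp\|,\|A_Jq\|\le\kappa\sqrt n,\quad\|A_Jp\odot A_Jq\|_1\le\kappa^2n^{3/4}.\tag{11}$$
Moreover, $\|A_{Z\cup Z'}(p\pm q)\|\ge\|A_{Z\cup Z'}p\|\gtrsim\sqrt n$. Thus $|\langle p,q\rangle|$ is bounded away from $1$.

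*Counting.* Write $j=|J|$. Set $\varrho=\kappa n^{-1/2}$ if $j\le k$, and $\varrho=\kappa n^{-1/4}$ otherwise. Condition on $A_{Z\cup Z'}$ and take $\varrho$-nets of the two kernel spheres. They contain at most $(3/\varrho)^{2D}$ pairs.

If (11) holds, some net pair satisfies its last two conditions up to constants, and its first with $4\varrho\sqrt n$ in place of $\kappa$. For a fixed pair, the first condition has probability at most
$$e^{o(n)}\varrho^{|S_1|+|S_1'|}\le e^{o(n)}\varrho^{2D+k-j}.$$

The rows in $J$ are independent of these, and each pair $(a_i^\top p,a_i^\top q)$ has bounded density. Rescaling by $\kappa$ and applying the exponential Markov inequality bounds the probability of the other conditions by
$$e^{Cn/L}\Big(C\kappa^2\iint e^{-(u^2+v^2+n^{1/4}|uv|)/L}\,du\,dv\Big)^j\le e^{o(n)}\big(\kappa^2n^{-1/4}\big)^j.$$
Here we used that the integral is $\lessapprox n^{-1/4}$ and that $j=O(n/L)$.

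For either choice of $\varrho$, the total for one partition is at most
$$e^{o(n)}\varrho^{k-j}\big(\kappa^2n^{-1/4}\big)^j\le e^{o(n)}\max\{\kappa n^{-1/2},\ \kappa^2n^{-1/4}\}^k\le e^{o(n)}n^{-(\alpha+\gamma/2)k}.$$
The sum over partitions tends to zero. ∎

### A.4 Proof of Theorem 2

The upper bound is (6). Suppose that $\omega<n^{1/2-\alpha-\gamma}$. Splitting the rows according to sign agreement gives a partition $(S,S')$ and unit vectors with
$$\|A_Sq\|,\|A_{S'}p\|\le n^{1/2-\alpha-\gamma}.$$
Lemma 1 forces $|S|,|S'|=n+O(n/L)$. Projecting onto the kernels in A.3 costs a factor $n^{o(1)}$. The same count, with $J=\emptyset$ and $\varrho=n^{-\alpha-\gamma/2}$, bounds the probability by $4^ne^{o(n)}\varrho^k=o(1)$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 3

Let $\Omega$ be the event of Lemma 1 for the first $m_0$ rows. Put
$$X=\mathbf 1_\Omega\sum_Z\mathbf 1_{\mathcal E_Z},\qquad\pi=\big(\mathbb P(|\xi|\le s_1)\,\mathbb P(|\xi|\le s_2)\big)^j,\qquad\mu=\binom{m_0}{m_0/2}\pi.$$
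The hypothesis gives $\mu\ge e^{c'n}$ for some $c'>0$. We show that $X/\mu\to1$ in $L^2$. This suffices, because $\mathbb E[X\mathbf 1_{\mathcal B}]=o(1)\,\mathbb EX$.

Consider at most four standard Gaussians with correlation matrix $\Gamma$, and let $\rho$ be the largest magnitude of an off-diagonal entry. For a centered box with half-widths at most $1$, divide its probability by its probability under independence. This ratio is always at most $C(\det\Gamma)^{-1/2}$. If $\rho\le0.1$, it is $1+O(\rho^2)$, since the linear term of the density ratio integrates to zero by symmetry.

The vectors $p_Z,q_Z$ are independent and uniform on the sphere, and $j=o(n)$. Hence $\mathbb EX\ge(1-o(1))\mu$.

Call a pair $(Z,\tilde Z)$ *balanced* if the four cells it defines in $[m_0]$ all have size at least $\delta n$. For a small constant $\delta$, each $Z$ has at most $e^{c'n/2}$ unbalanced partners.

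Take a balanced pair, and any two of its four vectors. Given their common defining rows, they are independent and uniform in a space of dimension at least $\delta n$. Thus $\rho$ is sub-Gaussian on the scale $n^{-1/2}$.

We claim that $\det\Gamma\gtrsim1$ on $\Omega$. Each cell is orthogonal to two of the four vectors. Those two are bounded away from being parallel: otherwise one would be nearly orthogonal to at least $(1+\delta/2)n$ rows, contrary to part 2 of Lemma 1. If the least eigenvalue of $\Gamma$ is $t^2$, all four vectors lie within $t$ of a three-dimensional subspace. For small $t$, projecting them onto it gives four planes for which the sum in part 3 of Lemma 1 is $O(t^2n)$. Hence $t\gtrsim1$, which proves the claim.

A balanced pair therefore contributes at most
$$\pi^2\big(\mathbb Ee^{Cj\rho^2}+C^j\,\mathbb P(\rho>0.1)\big)=(1+o(1))\pi^2$$
to $\mathbb EX^2$. It follows that $\mathbb EX^2\le(1+o(1))\mu^2+e^{c'n/2}\,\mathbb EX$. Since $\mathbb EX\le(\mathbb EX^2)^{1/2}$, we conclude that $\mathbb EX^2\le(1+o(1))\mu^2$. ∎

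### B.2 Proof of Lemma 4

Let $\mathcal G$ reveal $\mathcal H$ and all the counts.

*The counts add little information.* We claim that
$$I(g;\mathcal G\mid\mathcal H)\lessapprox n\eta^2.\tag{12}$$
It suffices to sum, over the rows, the divergence to any $\mathcal H$-measurable reference law. Rows in $Z$ and inactive rows contribute nothing.

For an active row in $J$, use $\tilde P_{u_0}$, where both amplitudes in $u_0$ equal $\sigma(t_i^2+\eta^2)^{1/2}$. We choose the box in (10) to contain this point. Recall that
$$\chi^2\big(\mathsf{Poisson}(\lambda)\,\|\,\mathsf{Poisson}(\lambda_0)\big)=e^{(\lambda-\lambda_0)^2/\lambda_0}-1.$$
By (9) and (10), the divergence is at most $2\varepsilon^{-2}\chi^2(P_u\|P_{u_0})\lessapprox\eta^2$.

For $i\in Z'$, use the Poisson law of mean $\lambda_0=(a_i^\top q_0)^2+\eta^2$. The Poisson divergence is $\lesssim(\sqrt\lambda-\sqrt{\lambda_0})^2\log(e+\lambda/\lambda_0)$. These rows therefore contribute $\lessapprox n\eta^2+\|A_{Z'}h\|^2\lessapprox n\eta^2$. This proves (12).

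Talagrand's inequality [13] states that $W_2^2(\mu,\mu_0)\le2\,\mathsf{KL}(\mu\|\mu_0)$ for a standard Gaussian measure $\mu_0$. Applying it conditionally on $\mathcal H$ gives, for every vector-valued Lipschitz function $f$ of $g$,
$$\mathbb E\big\|\mathbb E[f\mid\mathcal G]-\mathbb E[f\mid\mathcal H]\big\|^2\lessapprox\operatorname{Lip}(f)^2\,n\eta^2.\tag{13}$$

*Reduction to one row.* For a law $\mu$ of $g$, let $\pi$ be the resulting law of $(y_i^+,y_i^-)$. Let $\pi_0$ be obtained by keeping the total count and splitting it binomially with parameter $1/2$. Put $\Phi_i(\mu)=\mathsf{KL}(\pi\|\pi_0)$.

Let $\mathcal G_{-i}$ omit the activity, revealed value and counts of row $i$. By the chain rule and convexity,
$$\mathcal D\le\sum_{i\in J}\mathbb E\,\Phi_i\big(\operatorname{law}(g\mid\mathcal G_{-i})\big).$$
The event $i\notin\mathcal C$ is independent of $(g,\mathcal G_{-i})$ and has probability at least $1/2$. On this event, the posteriors given $\mathcal G$ and $\mathcal G_{-i}$ agree. Hence
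$$\mathcal D\le2\,\mathbb E\sum_{i\in J\setminus\mathcal C}\Phi_i\big(\operatorname{law}(g\mid\mathcal G)\big).\tag{14}$$

*Two bounds on $\Phi_i$.* Given $g$, the binomially split counts are independent Poisson variables of mean $\sigma^2(t_i^2+w_i^2)$. Convexity therefore gives
$$\Phi_i(\mu)\le8\sigma^2\,\mathbb E_\mu w_i^2\lessapprox\eta^2.\tag{15}$$

Call $i$ *regular* for $\mu$ if $\mathbb E_\mu\min(|t_i|,1)\ge1/10$. For such rows we can do better. On outcomes with total count $\nu$, we have $\pi\le2^\nu\pi_0$. Totals above $R$ thus contribute $\lessapprox\sigma^{2R}\le n^{-4}\le\eta^4$, and total zero contributes nothing.

For $y+y'=\nu\in[1,R]$, Taylor expansion in $w_i$ gives
$$(\pi-\pi_0)(y,y')=\frac{\sigma^{2\nu}}{y!\,y'!}\Big(2(y-y')\,\mathbb E_\mu[\psi_\nu(t_i)w_i]+O(L^C\eta^2)\Big).$$
Regularity gives $\pi_0(y,y')\gtrsim\sigma^{2\nu}$. The two laws give equal mass to each total, so its contribution is at most $\sum(\pi-\pi_0)^2/\pi_0$. For regular $i$, we obtain
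$$\Phi_i(\mu)\lessapprox\eta^4+\sum_{\nu=1}^R\big(\mathbb E_\mu[\psi_\nu(t_i)w_i]\big)^2.\tag{16}$$

*Summation.* By (17) below, with overwhelming probability every inactive $i\in J$ has $\mathbb E[\min(|t_i|,1)\mid\mathcal H]\ge1/5$. Apply (13) to the vector with entries $\min(|t_i|,1)$. The expected number of inactive rows that are irregular for $\operatorname{law}(g\mid\mathcal G)$ is then $\lessapprox n\eta^2$. By (15), they contribute $\lessapprox n\eta^4$ to (14).

For the other rows, use (16). By (9), the map $g\mapsto\psi_\nu(t)\odot w$ has Lipschitz constant $\lessapprox\eta$. So (13) replaces $\mathcal G$ by $\mathcal H$ at a total cost $\lessapprox n\eta^4$. ∎

### B.3 Proof of Lemma 5

We remove the clipping and the restriction on the matrix norms. All the variables involved have polynomially bounded fixed moments, so Cauchy–Schwarz shows that the error is superpolynomially small.

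*The Gaussian posterior.* Given $\mathcal H$, we have $g\sim\mathcal N(\Pi g,I-\Pi)$, where the projector $\Pi$ has rank $O(\varepsilon n)$ with overwhelming probability. Given $\mathcal C$, the inactive rows of $U$ are independent of $(\Pi,g)$. Thus, with overwhelming probability, distinct inactive $i,i'\in J$ satisfy
$$|\mathbb E[t_i\mid\mathcal H]|+|\operatorname{Var}(t_i\mid\mathcal H)-1|\lessapprox\sqrt\varepsilon,\qquad|\operatorname{Cov}(t_i,t_{i'}\mid\mathcal H)|\lessapprox n^{-1/2}.\tag{17}$$
The same holds if up to $R$ other specified coordinates of $t$ are also revealed.

*Expansion in paths.* Writing $i_l=i$, we have
$$b_i^l=\sum_{i_0,\dots,i_{l-1}}b^0_{i_0}\prod_{a=1}^l(B_a)_{i_ai_{a-1}}\prod_{a=0}^{l-1}\chi(t_{i_a}).$$
The matrices $B_a$ are independent of each other and of $(t,\mathcal H)$. Distinct entries in one row of $B_a$ are orthogonal in $L^2$, by sign symmetry. Each off-diagonal entry has second moment $1/(d-2)$.

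Distinct paths ending at $i$ therefore have orthogonal coefficients, as one sees at the first place where they separate when traced back from $i$. Since $j/d\lesssim L$, any function $f$ satisfies
$$\mathbb E_V\big(\mathbb E[f(t_i)b_i^l\mid\mathcal H]\big)^2\lessapprox\eta^2\operatorname*{avg}_{i_0,\dots,i_{l-1}\in J}\Big(\mathbb E\Big[f(t_i)\prod_{a<l}\chi(t_{i_a})\,\Big|\,\mathcal H\Big]\Big)^2.\tag{18}$$

By (8), we need two cases: $f=\psi_\nu\phi$ with $l<R$, and $f=\psi_\nu$ with $l=R$. In each, we show that the average in (18) has expectation $\lessapprox1/n$ on $\{i\notin\mathcal C\}$. Tuples that repeat an index or contain $i$ form a fraction $O(1/j)$, and each has bounded expected contribution. We may therefore assume that all indices are distinct.

*The case $l<R$.* Reveal also $t_{i_0},\dots,t_{i_{l-1}}$. By (17), the conditional mean of $\psi_\nu(t_i)\phi(t_i)$ has the form
$$\mathbb E\big[\phi(\xi)\,\xi^{2\nu-1}\exp(e_0+e_1\xi+e_2\xi^2)\big],\qquad|e_0|+|e_1|+|e_2|\lessapprox\sqrt\varepsilon.$$
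Expand the exponential through order $R-1$ on the compact support of $\phi$. Every resulting monomial has degree between $1$ and $4R$, so its contribution vanishes by (7). The remainder is $\lessapprox\varepsilon^{R/2}$. As $\chi$ is bounded, the expected square in (18) is $\lessapprox\varepsilon^R\le1/n$.

*The case $l=R$.* The active factors are $\mathcal H$-measurable. By (17), replacing the inactive coordinates by independent Gaussians with the same marginals changes the conditional expectation by $\lessapprox n^{-1/2}$. This follows by differentiating the Gaussian density, in bounded dimension, with respect to its covariance.

Since $\mathbb E\chi(\xi)=0$, each inactive factor $\chi(t_{i_a})$ has conditional mean $\lessapprox\sqrt\varepsilon$ in magnitude. Each index is active independently with probability $\varepsilon$, and its factor is then bounded. The expected square in (18) is therefore $\lessapprox\varepsilon^R+1/n\lesssim1/n$. ∎
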